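\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}[1]{[\![#1]\!]}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}

\title{The sharp convergence rate of a splitting scheme for degenerate variational inequalities with uniformly convex Hamiltonians and semiconcave obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Huang's splitting scheme for semilinear parabolic variational inequalities, for which Huang obtained error bounds of orders $\Delta^{1/4}$ and $\Delta^{1/10}$ in the time step $\Delta$. Suppose in addition that the data are Lipschitz in time, the drift and diffusion coefficients are $\mathcal C^{1,1}$ in space, the obstacle is semiconcave, and the Hamiltonian is $\mathcal C^2$ and locally uniformly convex in the gradient. We prove that the error at grid times is then at most $C\Delta\log(1/\Delta)$, uniformly in space, and that this rate is attained for smooth data. The diffusion may depend on the state and degenerate arbitrarily, and the terminal datum need only be Lipschitz. If uniform convexity is replaced by semiconcavity of the terminal datum and of the Lagrangian, the sharp local $L^p$ rate is $\Delta^{1/2+1/(2p)}$. The main tool is an entropy estimate for the optimally controlled and stopped Markov chain.
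\end{abstract}

\section{Introduction}

This paper continues the analysis of a scheme that Huang, Liang and Zariphopoulou \cite{HLZ} designed for semilinear parabolic equations and Huang \cite{Huang} adapted to obstacle problems. With $Q_T=[0,T)\times\R^n$, the problem is
\begin{equation}\label{VI}
\begin{aligned}
\max\Big\{-\partial_tu-\tfrac12\operatorname{tr}(\sigma\sigma^T\partial_{xx}u)-b\cdot\partial_xu+H(t,x,\partial_xu),\ u-f\Big\}&=0&&\text{in }Q_T,\\
u(T,\cdot)&=U&&\text{in }\R^n,
\end{aligned}
\end{equation}
where $H$ is convex and superlinear in the gradient, and $\sigma=\sigma(t,x)$ may be degenerate. Quadratic Hamiltonians from mathematical finance are the motivating examples in both papers. One step of the scheme consists of an Euler step for the diffusion, a Hopf--Lax step for $H$, and a minimum with $f$. For data that are Lipschitz in space and $\frac12$-H\"older in time, the main result of \cite{Huang} states that the scheme solution $u^\Delta$ satisfies
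\begin{equation}\label{old}
-C\Delta^{1/10}\le u-u^\Delta\le C\Delta^{1/4}.
\end{equation}

We determine the exact rate of the same scheme under second order conditions on the data (Assumption \ref{A2}). Suppose that the data are Lipschitz in time, $\sigma$ and $b$ are $\mathcal C^{1,1}$ in space, $f$ is semiconcave, and $H$ is $\mathcal C^2$ and locally uniformly convex in the gradient. Our main result, Theorem \ref{main}, is that
\begin{equation}\label{new}
|u-u^\Delta|\le C\Delta\log(1/\Delta)
\end{equation}
at every grid time and every point of $\R^n$. We impose no ellipticity, H\"ormander or commutativity condition on $\sigma$, and $U$ is only Lipschitz. The logarithm cannot be removed, even for smooth data and $H=|p|^2/2$.

Neither the semiconcavity of $f$ nor the uniform convexity of $H$ can be omitted: without either one, the uniform error can be of order $\sqrt\Delta$ (Proposition \ref{sharp}). If uniform convexity is replaced by semiconcavity in $x$ of $U$ and of the Lagrangian, we still obtain $u^\Delta-u\le C\Delta\sqrt{\log(1/\Delta)}$ at grid times, together with sharp local $L^p$ rates (Theorem \ref{second}). As a by-product, the elementary part of the argument replaces both exponents in \eqref{old} by the optimal exponent $1/2$ under the hypotheses of \cite{Huang} alone.

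The bounds \eqref{old} rest on Krylov's shaking of the coefficients \cite{Krylov} and on the switching approximation of Barles and Jakobsen \cite{BJ}. We instead compare $u^\Delta$ with $u^{\Delta/2}$ along optimal trajectories. The difficulty comes from the state dependence of $\sigma$. One Euler step differs from two half steps by a product of two Brownian increments, and these products add up to a pathwise error of order $\sqrt\Delta$. To first order, their effect on the value is their correlation with the gradient of the value function. We bound this correlation by the quadratic variation of the gradient and by the information that the present state carries about the last Brownian increment. This information is an entropy production. Its sum over all steps is at most logarithmic, because semiconcavity limits the compression of volume by the optimal feedback.

The closest work on splitting that we know of is by Bensoussan, Nguyen, Tran and Tu \cite{BNTT}. For constant viscosity, uniformly convex $H$ and no obstacle, they obtain order $1$ on one side. On the other side they obtain order $1/5$ for Lipschitz data and $1/3$ for semiconcave data. For general degenerate control problems, Jakobsen, Picarelli and Reisinger \cite{JPR} prove order $1/4$ for piecewise constant policies. Order one is known for separate ingredients of our problem. Bally and Pag\`es \cite{BP} obtain it for the restriction of stopping times to a grid, with a semiconvex reward and exact dynamics. Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK} obtain it, up to a logarithmic factor, for the time marginals of the Euler scheme of an uncontrolled elliptic diffusion. For first order equations, $L^1$ bounds of order one and their $L^p$ consequences are found in Lin and Tadmor \cite{LT} and Basti and Camilli \cite{BC}.

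Several ideas below come from earlier work. Integrating the error against the law of the optimal trajectory, and the accompanying bound on the quadratic variation of the gradient, belong to the adjoint method of Evans \cite{Evans}. Chaintron and Daudin \cite{CD} combined semiconcavity with the entropy of this law to obtain the rate $\varepsilon\log(1/\varepsilon)$ for vanishing viscosity; see also Cirant and Goffi \cite{CG}, and Qi \cite{Qi} for degenerate isotropic diffusions. Our example for the logarithm imitates the vanishing viscosity mechanism, the viscosity being supplied by the Euler error, which behaves asymptotically like an additional noise \cite{JP}. The control variations that we use are stochastic versions of classical ones \cite{CS}. What is added here is the use of discrete entropy production to control the Euler error for degenerate noise in the presence of control and stopping.

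Section 2 describes the scheme and an intermediate scheme. Section 3 contains the error bounds and the examples showing that they are sharp. The estimates for the optimal chain, on which the bounds depend, are proved in Section 4. Section 5 concludes, and two technical proofs are deferred to the appendix.

\section{The approximation scheme for (\ref{VI})}

We write $|g|_0$ for the supremum norm, $[g]_1$ for the sum of the Lipschitz constant in $x$ and the $\frac12$-H\"older constant in $t$, and $|g|_1=|g|_0+[g]_1$. A function $g$ on $\R^n$ is \emph{$K$-semiconcave} if $g-K|x|^2$ is concave. Equivalently, it has at every $x$ a \emph{supergradient} $p$, that is,
$$g(x+e)\le g(x)+p\cdot e+K|e|^2\quad\text{for all }e\in\R^n.$$
The Lagrangian is $L(t,x,q)=\sup_p\{p\cdot q-H(t,x,p)\}$. The first assumption is that of \cite{Huang}, and it is always in force.

\begin{assumption}\label{A1}
The $n\times d$ matrix $\sigma$ and the functions $b,f,U$ satisfy $|\sigma|_1,|b|_1,|f|_1,|U|_1\le M$ and $U\le f(T,\cdot)$. The Hamiltonian is continuous, convex in $p$, and bounded when $p$ is bounded. Moreover, $[H(\cdot,\cdot,p)]_1\le M$ for all $p$, and $H(t,x,p)/|p|\to\infty$ as $|p|\to\infty$, uniformly in $(t,x)$.
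\end{assumption}

\begin{assumption}\label{A2}
The following conditions hold with constants independent of $(t,x)$.

(i) The functions $\sigma,b,f$ are Lipschitz in $t$, the derivatives $\partial_x\sigma,\partial_xb$ exist and are Lipschitz in $x$, and $f$ is semiconcave in $x$.

(ii) $H$ is $\mathcal C^2$ in $(x,p)$. For $p$ in any bounded set, these second derivatives are bounded and $H$ is Lipschitz in $t$.

(iii) One of the following holds.
\begin{itemize}
\item[\rm(UC)] For each $r>0$ there is $\lambda_r>0$ such that $\partial_{pp}H\ge\lambda_rI$ for $|p|\le r$.
\item[\rm(SC)] $U$ is semiconcave, and $L$ is semiconcave in $x$, uniformly for $q$ in bounded sets.
\end{itemize}
\end{assumption}

The letters $C,c$ denote positive constants that depend only on $n,d$, an upper bound for $T$, and the bounds in the assumptions being used. We take $0<\Delta<\min\{T,1/2\}$. Since $u$ and $u^\Delta$ are bounded, we may assume in all proofs that $\Delta$ is sufficiently small.

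\begin{lemma}\label{Lprop}
The function $L$ is convex and uniformly superlinear in $q$, bounded below, and bounded for bounded $q$. It satisfies $[L(\cdot,\cdot,q)]_1\le2M$. Under Assumption \ref{A2}, for bounded $q$ it is Lipschitz in $t$ and semiconcave in $x$, and
\begin{equation}\label{Lx}
\partial_xL(t,x,q)=-\partial_xH(t,x,p)\quad\text{for every }p\in\partial_qL(t,x,q).
\end{equation}
In case {\rm(UC)}, for each $K>0$ the function
$$L^K(t,x,q):=\max_{|p|\le K}\{p\cdot q-H(t,x,p)\}=\inf_{q'}\{L(t,x,q')+K|q-q'|\}$$
has a globally Lipschitz gradient in $(x,q)$, uniformly in $t$. It agrees with $L$ on any given bounded set of $q$ if $K$ is large.
\end{lemma}

\begin{proof}
The first two sentences, and the boundedness of the maximizers $p$ for bounded $q$, are in \cite[Proposition 2.3]{HLZ}. This boundedness gives the Lipschitz continuity in $t$ and the last assertion. The two expressions for $L^K$ agree by convex duality. In case (UC), uniform convexity shows that the maximizer $\hat p$ in $L^K$ is Lipschitz in $(x,q)$. Hence so is the gradient $(-\partial_xH(t,x,\hat p),\hat p)$. Thus $L$ is semiconcave in $x$ in both cases. Finally, $L(t,\cdot,q)$ is touched from below at $x$ by the $\mathcal C^2$ function $p\cdot q-H(t,\cdot,p)$, which yields differentiability and \eqref{Lx}.
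\end{proof}

\subsection{The backward operator and the scheme}

Let $W$ be a $d$-dimensional Brownian motion. The operator of \cite{HLZ} is
$$\mathbf S_t(\Delta)\phi(x)=\min_{y}\Big\{\Delta L\Big(t,x,\frac{x-y}\Delta\Big)+\E\,\phi\big(y+\Delta b(t,y)+\sigma(t,y)W_\Delta\big)\Big\}.$$
The scheme of \cite{Huang} sets $u^\Delta(T,\cdot)=U$ and
$$u^\Delta(t,\cdot)=\min\{\mathbf S_t(\Delta)u^\Delta(t+\Delta,\cdot),\,f(t,\cdot)\},\qquad 0\le t\le T-\Delta,$$
with linear interpolation in $t$ on $[T-\Delta,T]$. We call the times $T-N\Delta\ge0$, $N=0,1,\dots$, \emph{grid times}. We use the following results from \cite[Proposition 2.2, Theorems 3.4 and 3.7, Appendix A]{Huang}.

\begin{proposition}[Huang]\label{known}
Problem \eqref{VI} has a unique bounded viscosity solution $u$. It satisfies $|u|_1\le C$, and $u^\Delta\to u$ uniformly as $\Delta\to0$. If $\underline u,\overline u$ are a bounded subsolution and a bounded supersolution in $Q_s$, and one of them is Lipschitz at time $s$, then $\underline u-\overline u\le C|(\underline u-\overline u)^+(s,\cdot)|_0$. Moreover,
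\begin{equation}\label{control}
u(t,x)=\inf_{q,\nu}\E\Big[\int_t^\nu L(s,X_s,q_s)ds+f(\nu,X_\nu)\one_{\nu<T}+U(X_T)\one_{\nu=T}\Big],
\end{equation}
where $dX_s=(b(s,X_s)-q_s)ds+\sigma(s,X_s)dW_s$ and $X_t=x$. The infimum is over square integrable progressive controls $q$ and stopping times $\nu\in[t,T]$.
\end{proposition}

\subsection{An intermediate scheme}

Fix a grid time $t_0=T-N\Delta$, and put $t_k=t_0+k\Delta$ and $h=\Delta/2$. A subscript $k$ on $\sigma,b,L,f$ means evaluation at $t_k$, except that $f_N:=U$. Let $w_k',w_k''$ be the increments of $W$ over the two halves of $[t_k,t_{k+1}]$, and let $w_k=w_k'+w_k''$. We write $\E_k$ for conditional expectation at time $t_k$, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The index $k$ is omitted when there is no ambiguity. Define
$$\Phi_w(y)=y+\Delta b_k(y)+\sigma_k(y)w,\qquad \Psi_w(z)=z+\sigma_k(z)w,$$
and, with $Z=\Phi_{w'}(y)$, the random maps
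$$F_k^0(y)=Z+\sigma_k(y)w''=\Phi_{w'+w''}(y),\qquad F_k^1(y)=Z+\sigma_k(Z)w''=\Psi_{w''}(Z).$$
For $\theta\in\{0,1\}$, let $v_N^\theta=f_N$ and
\begin{equation}\label{DP}
\psi_k^\theta(y)=\E\,v_{k+1}^\theta(F_k^\theta(y)),\qquad
v_k^\theta(x)=\min\Big\{f_k(x),\ \min_q\big[\Delta L_k(x,q)+\psi_k^\theta(x-\Delta q)\big]\Big\}.
\end{equation}
Thus $v_k^0=u^\Delta(t_k,\cdot)$, whereas $v^1$ updates the diffusion coefficient in the middle of each step. By dynamic programming,
\begin{equation}\label{rep}
v_0^\theta(x)=\min_{q,\tau}\E\Big[\sum_{k<\tau}\Delta L_k(X_k,q_k)+f_\tau(X_\tau)\Big],\qquad X_{k+1}=F_k^\theta(X_k-\Delta q_k),\quad X_0=x,
\end{equation}
where $q$ is adapted and $\tau\le N$ is a stopping time. Since $t_0$ is an arbitrary grid time, statements proved for the initial index $0$ hold for every initial index.

It is convenient to measure one-step increments by
$$\N{\zeta}=\Delta^{-1}|\E_k\zeta|+\Delta^{-1/2}(\E_k|\zeta|^4)^{1/4}.$$
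Let $F$ be $F_k^0$ or $F_k^1$. In both cases $\E F(y)=y+\Delta b_k(y)$, so Gaussian moment bounds give
\begin{equation}\label{F1}
\N{F(y)-y}\le C,\qquad\N{F(y+e)-F(y)-e}\le C|e|,\qquad \N{F^1(y)-F^0(y)}\le C\sqrt\Delta.
\end{equation}
Under Assumption \ref{A2}, the chain rule also gives $\N{\partial F(y)-I}\le C$ and
\begin{equation}\label{F2}
\N{F(y+e)-F(y)-\partial F(y)e}\le C|e|^2,\qquad \N{\partial F^1(y)-\partial F^0(y)}\le C\sqrt\Delta.
\end{equation}

\begin{lemma}\label{stab}
Let $(g_k)$ and $(\epsilon_k)$ be adapted, with $g_0$ deterministic and $\N{g_{k+1}-g_k}\le C(|g_k|+\epsilon_k)$. Then
$$\Big\|\max_{j\le k}|g_j|\Big\|_4^2\le C\Big(|g_0|^2+\Delta\sum_{j<k}\|\epsilon_j\|_4^2\Big).$$
\end{lemma}

\begin{proof}
Use the Doob decomposition. Apply the Burkholder and Minkowski inequalities to the martingale part, and the Cauchy--Schwarz inequality to the predictable part. This bounds the left side by $C|g_0|^2+C\Delta\sum_{j<k}(\|g_j\|_4^2+\|\epsilon_j\|_4^2)$. The discrete Gronwall lemma finishes the proof.
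\end{proof}

Using the same $(q,\tau)$ in \eqref{rep} from two initial points, we see from \eqref{F1} and Lemma \ref{stab} that $v_k^\theta$ and $\psi_k^\theta$ are bounded and Lipschitz, uniformly in $k$ and $\Delta$. Every minimizer in \eqref{DP} therefore satisfies $L_k(x,q)\le L_k(x,0)+C|q|$. Hence $|q|\le\bar q$ for a constant $\bar q$ independent of $\Delta$.

\section{Convergence rate of the approximation scheme}

We pass from $u^\Delta$ to $u^{\Delta/2}$ by way of $v^1$. The first comparison concerns the extra opportunities to control and to stop. It is proved by a pathwise coupling in Appendix A.

\begin{proposition}\label{half}
We have $|v_0^1-u^{\Delta/2}(t_0,\cdot)|_0\le C\sqrt\Delta$. Under Assumption \ref{A2}, the bound improves to $C\Delta$.
\end{proposition}

The second comparison concerns the Euler error. Its proof occupies Section 4.

\begin{proposition}\label{key}
Let Assumption \ref{A2} hold. In case {\rm(UC)}, $|v_0^0-v_0^1|_0\le C\Delta\log(1/\Delta)$. In case {\rm(SC)},
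$$v_0^0-v_0^1\le C\Delta\sqrt{\log(1/\Delta)},\qquad \sup_{x_0}\|v_0^0-v_0^1\|_{L^1(B(x_0,1))}\le C\Delta.$$
\end{proposition}

\subsection{Upper and lower bounds for the approximation error}

We first record what follows without Proposition \ref{key}.

\begin{proposition}\label{base}
Under Assumption \ref{A1} alone, $|u-u^\Delta|\le C\sqrt\Delta$ in $\bar Q_T$.
\end{proposition}

\begin{proof}
Use the same $(q,\tau)$ in \eqref{rep} for $\theta=0$ and $\theta=1$. By \eqref{F1} and Lemma \ref{stab}, $|v_0^0-v_0^1|\le C\sqrt\Delta$. Proposition \ref{half} then gives $|u^\Delta-u^{\Delta/2}|\le C\sqrt\Delta$ at time $t_0$. Since $t_0$ is a grid time for every step $2^{-j}\Delta$, and the scheme converges, the claim at $t_0$ follows from
\begin{equation}\label{dyadic}
u^\Delta-u=\sum_{j\ge0}\big(u^{2^{-j}\Delta}-u^{2^{-j-1}\Delta}\big).
\end{equation}
For general $t$, choose an integer $j\ge0$ with $T'=t+j\Delta\in(T-\Delta,T]$, and put $U'=\min\{U,f(T',\cdot)\}$. With $\varepsilon=\sqrt\Delta$, we have $|\mathbf S_{T-\Delta}(\Delta)U-U|\le C\varepsilon$, and $f\ge U-C\varepsilon$ on $[T-\Delta,T]$. Together with $|u|_1\le C$, this gives
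\begin{equation}\label{layer}
|U'-U|_0+|u^\Delta(T',\cdot)-U|_0+|u(T',\cdot)-U|_0\le C\varepsilon.
\end{equation}
The scheme is nonexpansive in the supremum norm, and Proposition \ref{known} gives stability for the equation. Hence passing to the problem with horizon $T'$ and datum $U'$ changes $u^\Delta(t,\cdot)$ and $u(t,\cdot)$ by at most $C\varepsilon$. For that problem $t$ is a grid time.
\end{proof}

We come to the main result and its counterpart without uniform convexity.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, with {\rm(UC)}. Then, at every grid time $t$,
$$|u(t,\cdot)-u^\Delta(t,\cdot)|_0\le C\Delta\log(1/\Delta).$$
If $U$ has a Lipschitz gradient, this holds for every $t\in[0,T]$.
\end{theorem}

\begin{theorem}\label{second}
Let Assumptions \ref{A1} and \ref{A2} hold, with {\rm(SC)}. Then, at every grid time $t$ and for $1\le p\le\infty$,
\begin{gather*}
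-C\Delta\sqrt{\log(1/\Delta)}\le u(t,\cdot)-u^\Delta(t,\cdot)\le C\sqrt\Delta,\\
\sup_{x_0}\|u(t,\cdot)-u^\Delta(t,\cdot)\|_{L^p(B(x_0,1))}\le C\Delta^{\frac12+\frac1{2p}}.
\end{gather*}
If $U$ has a Lipschitz gradient, these bounds hold for every $t\in[0,T]$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{second}]
At grid times, insert Propositions \ref{half} and \ref{key} into \eqref{dyadic}. This proves Theorem \ref{main}, and the lower bound and the case $p=1$ in Theorem \ref{second}. Proposition \ref{base} gives the upper bound and the case $p=\infty$. H\"older's inequality gives the remaining $p$.

If $U$ has a Lipschitz gradient, then $U-C(T-t)$ and $U+C(T-t)$ are a subsolution and a supersolution of \eqref{VI}, and $|\mathbf S_{T-\Delta}(\Delta)U-U|\le C\Delta$. Thus \eqref{layer} holds with $\varepsilon=\Delta$. Since $U'$ is semiconcave, the reduction to grid times in the preceding proof applies.
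\end{proof}

\subsection{Sharpness of the error bounds}

\begin{proposition}\label{sharp}
There are data satisfying Assumptions \ref{A1} and \ref{A2}(i),(ii) for which (a) holds, and such data for which (b) holds, for all small $\Delta$ with $1/\Delta\in\mathbb N$.

(a) The data are smooth, $H=|p|^2/2$, and $(u-u^\Delta)(0,x)\ge c\Delta\log(1/\Delta)$ at a fixed point $x$.

(b) The data are smooth, {\rm(SC)} holds, and $\|(u-u^\Delta)^+(0,\cdot)\|_{L^p(B(x_0,1))}\ge c\Delta^{\frac12+\frac1{2p}}$ for a fixed $x_0$ and all $1\le p\le\infty$.

Furthermore, (c) there are data satisfying all hypotheses of Theorem \ref{main} for grid times, except the semiconcavity of $f$, such that $|(u-u^\Delta)(T-\Delta,\cdot)|_0\ge c\sqrt\Delta$ for all small $\Delta$.
\end{proposition}

\begin{proof}
For (a) and (b), let $n=2$, $d=1$, and identify $\R^2$ with $\mathbb C$. Take $\varphi\in\mathcal C_c^\infty((0,\infty))$ with $0\le\varphi\le1$ and $\varphi=1$ on $[1,3]$, and set
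$$\sigma(x)=i\varphi(|x|)x,\qquad b(x)=-\tfrac12\varphi(|x|)^2x.$$
In \eqref{control}, It\^o's formula gives $d|X_s|^2=-2X_s\cdot q_s\,ds$. Therefore
\begin{equation}\label{radius}
\big||X_s|-|X_0|\big|\le\int_0^s|q_r|dr.
\end{equation}
In contrast, the Euler map $F^0(y)=y(1-\frac12\varphi^2\Delta+i\varphi w)$ does not preserve the radius. We use radial controls in \eqref{rep}. Let $2+z_k$ and $2+z_k'$ be the signed radii before and after the control. Since $|\sqrt{1+a}-1-a/2|\le a^2/2$ for $a\ge-1$,
$$z_{k+1}=z_k'+\eta_k,\qquad\eta_k=\tfrac12(2+z_k')\varphi(|2+z_k'|)^2(w_k^2-\Delta)+O(\Delta^2+w_k^4).$$
Hence $|\E_k\eta_k|\le C\Delta^2$ and $\N{\eta_k}\le C\sqrt\Delta$. On $\{|z_k'|\le1\}$, the conditional variance of $\eta_k$ is at least $c\Delta^2$.

(a) Let $T=1=N\Delta$, $f=1$, $U(x)=-\frac12(|x|-2)^2\varphi(|x|)$, and start from $|x|=2$. By \eqref{control} and \eqref{radius}, $u(0,x)\ge0$. Put $\vartheta_k=k\Delta+\sqrt\Delta$, and use the radial velocity $g_k=z_k/\vartheta_k$. Then $z_k'=\vartheta_{k+1}g_k$ and $g_{k+1}=g_k+\eta_k/\vartheta_{k+1}$, with $g_0=0$. Lemma \ref{stab} gives $\E g_k^4\le C\Delta$, so that $\E\eta_k^2\ge c\Delta^2$. We have
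$$\vartheta_{k+1}g_{k+1}^2-\vartheta_kg_k^2=\Delta g_k^2+2g_k\eta_k+\eta_k^2/\vartheta_{k+1}$$
and $2U(X_N)\le-z_N^2+z_N^4\le-\vartheta_Ng_N^2+Cg_N^4$. Consequently,
$$2u^\Delta(0,x)\le\E\Big[\sum_{k<N}\Delta g_k^2+2U(X_N)\Big]\le C\Delta-\sum_{k<N}\frac{\E\eta_k^2}{\vartheta_{k+1}}\le-c\Delta\log(1/\Delta).$$

(b) Let $H(p)\ge0$ be smooth, convex and superlinear, and let it vanish for $|p|\le1$. Then $L(q)\ge|q|$ and $L(0)=0$. Let $g:[0,\infty)\to[-1,1]$ be smooth, $1$-Lipschitz, constant near $0$ and near infinity, and equal to $r-2$ near $r=2$. Take $T=2$, $U=0$ and $f(t,x)=g(|x|)+(t-1)^2$. By \eqref{control} and \eqref{radius}, $u(0,x)\ge\min\{0,g(|x|)\}$.

Let $|z_0|\le\sqrt\Delta$ and $m=1/\Delta$. In the scheme use no control, and stop at time $1$ if $g(|X_m|)<0$. This gives
$$u^\Delta(0,x)\le\E\min\{0,z_m\}+C\E z_m^2.$$
By Lemma \ref{stab}, $\|z_k\|_4\le C\sqrt\Delta$ for all $k$. The sum $S=z_m-z_0=\sum_{k<m}\eta_k$ therefore satisfies $|\E S|\le C\Delta$, $\|S\|_2\ge c\sqrt\Delta$ and $\|S\|_4\le C\sqrt\Delta$. Hence $\E|S|\ge\|S\|_2^3/\|S\|_4^2\ge c\sqrt\Delta$, and $\E\min\{0,S\}\le-c\sqrt\Delta$. It follows that
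$$(u-u^\Delta)(0,x)\ge c\sqrt\Delta-2|z_0|-C\Delta.$$
The error is thus at least $c\sqrt\Delta$ on an annulus of width $c\sqrt\Delta$ around $|x|=2$, which proves (b).

(c) Let $n=d=1$, $\sigma=1$, $b=0$, $H=p^2/2$, $U=\min\{|x|,1\}$ and $f=2U$. Using no control and stopping at the first zero shows that $u(t,x)\le|x|$. At $x=\sqrt\Delta$, however,
$$u^\Delta(T-\Delta,x)\ge\min\{2x,\ \E U(x+W_\Delta)-\Delta/2\}\ge(1+c)\sqrt\Delta,$$
because $\E|1+W_1|>1$.
\end{proof}

\section{First variation, entropy and regularity along the optimal chain}

In this section we prove Proposition \ref{key}, so Assumption \ref{A2} is in force. Set
$$s_k=T-t_k+\Delta\ \text{ in case (UC)},\qquad s_k=1\ \text{ in case (SC)},\qquad\Lambda=1+\Delta\sum_{k=0}^Ns_k^{-1}.$$
Thus $\Lambda\le C\log(1/\Delta)$ in case (UC), and $\Lambda\le C$ in case (SC).

In case (UC) we replace $f_N=U$ by $\inf_y\{U(y)+|x-y|^2/\Delta\}$. This function has the same Lipschitz bound and lies between $U-C\Delta$ and $U$. The replacement therefore changes $v^0$ and $v^1$ by at most $C\Delta$. In both cases $f_N$ is now $(C/s_N)$-semiconcave, and $f_N\le f(T,\cdot)$.

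Fix $\theta\in\{0,1\}$, and write $v,\psi,F$ for $v^\theta,\psi^\theta,F^\theta$. Choose Borel minimizers $\mathsf q_k(x)$ in \eqref{DP}, and put
$$\Gamma_k(x)=x-\Delta\mathsf q_k(x),\qquad\mathcal O_k=\{v_k<f_k\}.$$
The \emph{optimal chain} is given by $Y_k=\Gamma_k(X_k)$ and $X_{k+1}=F_k(Y_k)$ for all $k<N$. Its optimal stopping time is $\tau=\min\{k:X_k\notin\mathcal O_k\}\le N$.

\subsection{The adjoint process and the first variation}

Define Borel functions $p_k$ by backward recursion. Outside $\mathcal O_k$, let $p_k$ be the supergradient of $f_k$ of least norm. On $\mathcal O_k$, let
$$p_k(x)=\Delta\,\partial_xL_k(x,\mathsf q_k(x))+\pi_k(\Gamma_k(x)),\quad\text{where}\quad\pi_k(y)=\E\big[\partial F_k(y)^Tp_{k+1}(F_k(y))\big].$$
With $J_0=I$ and $J_{k+1}=\partial F_k(Y_k)J_k$, the recursion gives
$$p_0(x)=\E\Big[\sum_{k<\tau}\Delta J_k^T\partial_xL_k(X_k,\mathsf q_k(X_k))+J_\tau^Tp_\tau(X_\tau)\Big].$$
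Lemma \ref{stab} thus shows that $|p_k|\le C$ for all $k$. Define
$$V_k(y)=\E\big|p_{k+1}(F_k(y))-\E\,p_{k+1}(F_k(y))\big|^2.$$
Separating the mean of $p_{k+1}(F_k(y))$ from its fluctuation, we obtain, for any random vector $\zeta$,
\begin{equation}\label{pair}
\big|\E_k[p_{k+1}(F_k(y))\cdot\zeta]\big|\le C\big(\Delta+\sqrt{\Delta V_k(y)}\big)\N{\zeta}.
\end{equation}
In particular, $|\pi_k-\E\,p_{k+1}(F_k)|\le C(\Delta+\sqrt{\Delta V_k})$. By Young's inequality,
\begin{equation}\label{bern}
\tfrac12V_k(y)\le\E|p_{k+1}(F_k(y))|^2-|\pi_k(y)|^2+C\Delta.
\end{equation}
Since $|\pi_k(Y_k)-p_k(X_k)|\le C\Delta$ on $\{k<\tau\}$, this inequality telescopes along the chain:
\begin{equation}\label{QV}
\E\sum_{k<\tau}V_k(Y_k)\le C.
\end{equation}

Suppose for a moment that $v_{k+1}$ is $K$-semiconcave with supergradient $p_{k+1}$. By \eqref{F1} and \eqref{F2}, $\psi_k$ is then $C(1+K)$-semiconcave with supergradient $\pi_k$. Minimality of $q=\mathsf q_k(x)$ gives
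$$L_k(x,q+a)-L_k(x,q)\ge\pi_k(\Gamma_k(x))\cdot a-C(1+K)\Delta|a|^2.$$
By convexity, it follows that
\begin{equation}\label{foc}
\pi_k(\Gamma_k(x))\in\partial_qL_k(x,\mathsf q_k(x)).
\end{equation}

We now perturb the chain. Let $(\tilde v,\tilde F)$ be $(v^0,F^0)$ or $(v^1,F^1)$. Put $\epsilon=0$ if this is the pair with index $\theta$, and $\epsilon=\sqrt\Delta$ otherwise. Let $X_0,e_0$ be deterministic, and let $a_k\in L^4$ be adapted, with $a_k=0$ in case (SC). Define
\begin{gather*}
e_k'=e_k-\Delta a_k,\qquad e_{k+1}=\tilde F_k(Y_k+e_k')-F_k(Y_k),\\
\cE_k=\tilde v_k(X_k+e_k)-v_k(X_k)-p_k(X_k)\cdot e_k,\qquad
\tilde\beta_k(y)=\E\big[p_{k+1}(F_k(y))\cdot(\tilde F_k-F_k)(y)\big].
\end{gather*}

\begin{lemma}\label{var}
Suppose that \eqref{foc} holds for $0\le k<N$. Then, for $1\le m\le N$,
$$\cE_0\le\E[\one_{\tau\ge m}\cE_m]+\E\sum_{k<\tau\wedge m}\tilde\beta_k(Y_k)+C\mathcal A,\qquad\mathcal A:=|e_0|^2+\epsilon^2+\Delta\sum_{k<m}\|a_k\|_4^2.$$
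\end{lemma}

\begin{proof}
By \eqref{F1}, $\N{e_{k+1}-e_k}\le C(|e_k|+|a_k|+\epsilon)$. Lemma \ref{stab} gives
\begin{equation}\label{ebound}
\Big\|\max_{k\le m}|e_k|\Big\|_4^2+\max_{k<m}\|e_k'\|_4^2\le C\mathcal A.
\end{equation}
In case (SC), let $\tilde L=L$. In case (UC), let $\tilde L=L^K$, where $K$ exceeds the Lipschitz constants of all $\psi_k^0,\psi_k^1$ and is so large that $L^K=L$ for $|q|\le\bar q+1$. By the second formula for $L^K$, replacing $L$ by $\tilde L$ does not change the minimum value in \eqref{DP}. With $q_k=\mathsf q_k(X_k)$, Lemma \ref{Lprop} and \eqref{foc} give
$$\tilde L_k(X_k+e_k,q_k+a_k)\le L_k(X_k,q_k)+\partial_xL_k(X_k,q_k)\cdot e_k+\pi_k(Y_k)\cdot a_k+C(|e_k|^2+|a_k|^2).$$
Use the control $q_k+a_k$ in the recursion for $\tilde v_k(X_k+e_k)$. On $\{k<\tau\}$, the definitions of $p_k$ and $\pi_k$ yield
$$\cE_k\le\E_k\cE_{k+1}+\E_k\big[p_{k+1}(X_{k+1})\cdot(e_{k+1}-\partial F_k(Y_k)e_k')\big]+C\Delta(|e_k|^2+|a_k|^2).$$
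By \eqref{F2},
$$e_{k+1}-\partial F_k(Y_k)e_k'=(\tilde F_k-F_k)(Y_k)+\zeta_k,\qquad\N{\zeta_k}\le C(|e_k'|^2+\epsilon^2).$$
By \eqref{pair}, \eqref{QV}, \eqref{ebound} and the Cauchy--Schwarz inequality, the $\zeta_k$ contribute at most $C\mathcal A$ to the expected sum over $k<\tau\wedge m$. Finally, on $\{\tau<m\}$ we have $\tilde v_\tau\le f_\tau$ and $v_\tau(X_\tau)=f_\tau(X_\tau)$. The semiconcavity of $f$ then gives $\cE_\tau\le C|e_\tau|^2$, and \eqref{ebound} completes the proof.
\end{proof}

\begin{proposition}\label{semi}
The functions $v_k$ and $\psi_k$ are $(C/s_k)$-semiconcave, with supergradients $p_k$ and $\pi_k$, and \eqref{foc} holds. Moreover, for the chain started at $x$,
\begin{equation}\label{reduce}
(v_0^{1-\theta}-v_0^\theta)(x)\le C\Delta\Lambda+(-1)^\theta\,\E\sum_{k<\tau}\beta_k(Y_k),
\end{equation}
where $\beta_k(y)=\E[p_{k+1}(F_k(y))\cdot(F_k^1-F_k^0)(y)]$.
\end{proposition}

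\begin{proof}
Assume first that \eqref{foc} holds for $0\le k<N$. We claim that
\begin{equation}\label{claim}
\cE_0\le\E\sum_{k<\tau}\tilde\beta_k(Y_k)+C(|e_0|^2/s_0+\epsilon^2\Lambda).
\end{equation}
In case (SC), this follows from Lemma \ref{var} with $m=N$, \eqref{ebound}, and $\cE_N\le C|e_N|^2$. In case (UC), take $a_k=e_k/s_k$ for $k\le N$. Then $e_k'=s_{k+1}a_k$, and \eqref{F1} gives $\N{a_{k+1}-a_k}\le C(|a_k|+\epsilon/s_{k+1})$. By Lemma \ref{stab},
$$\|a_k\|_4^2\le C\Big(\frac{|e_0|^2}{s_0^2}+\frac{\epsilon^2}{s_k}\Big),\qquad\Delta\sum_{k\le N}\|a_k\|_4^2\le C\Big(\frac{|e_0|^2}{s_0}+\epsilon^2\Lambda\Big).$$
Since $\cE_N\le C\Delta|a_N|^2$, Lemma \ref{var} again proves \eqref{claim}.

With $\epsilon=0$, \eqref{claim} says that $v_0$ is $(C/s_0)$-semiconcave with supergradient $p_0$. The hypothesis \eqref{foc} only needs the corresponding property at later indices, and the later semiconcavity constants do not enter $C$. Backward induction therefore proves the first sentence. Taking the other scheme for $\tilde v$, and $e_0=0$, gives \eqref{reduce}.
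\end{proof}

\subsection{Entropy estimates}

Fix $x_0\in\R^n$, and let $\chi(x)=\exp(-\sqrt{1+|x-x_0|^2})$. The first and second derivatives of $\log\chi$ are bounded. Integrals below are over $\R^n$, and constants do not depend on $x_0$.

\begin{lemma}\label{leb}
We have $\sum_{k<N}\int V_k\chi\le C\Lambda$.
\end{lemma}

We prove this after introducing some notation. Fix $c_0\in(0,1]$ such that, for $|w|\le c_0$ and small $\Delta$, the Jacobian matrices of $\Phi_w$ and $\Psi_w$ are within $1/(2\sqrt n)$ of $I$ in operator norm. These maps are then diffeomorphisms of $\R^n$. Identifying measures with their densities, and denoting image measures by $\#$, set
$$P_w\rho=\one_{|w|\le c_0}(\Phi_w)_\#\rho,\qquad P'_w\rho=\one_{|w|\le c_0}(\Psi_w)_\#\rho.$$
The probability that a Brownian increment exceeds $c_0$ in norm is smaller than any power of $\Delta$. We use the entropy
$$\cH(\rho)=\int\phi(\rho,\chi),\qquad\phi(r,a)=(r+a)\log(1+r/a).$$
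It is nonnegative, convex and increasing in $\rho$. In particular, removing the stopped mass cannot increase it. The function $\phi$ is homogeneous of degree one, and
\begin{equation}\label{phi}
-r/a\le\partial_a\phi\le0,\qquad0\le\partial_{aa}\phi\le r/a^2.
\end{equation}

\begin{lemma}\label{kernel}
Let $\rho\ge0$ and $\int\rho\le1$.

(i) If $w$ is one of $w_k,w_k',w_k''$, then $P_w\chi\le C\chi$, $|\E P_w\chi-\chi|\le C\Delta\chi$, and $\E\cH(P_w\rho)\le\cH(\rho)+C\Delta$. The same holds for $P'_w$.

(ii) We have $(\Gamma_k)_\#\chi\le(1+C\Delta/s_k)\chi$ and $\cH((\Gamma_k)_\#\rho)\le\cH(\rho)+C\Delta/s_k$.
\end{lemma}

\begin{proof}
(i) For $|w|\le c_0$, let $j_w(y)=\chi(\Phi_w(y))\det\partial\Phi_w(y)/\chi(y)$. Then $1/C\le j_w\le C$, and
$$j_w(y)=1+\alpha(y)\cdot w+O(\Delta+|w|^2).$$
Here $\alpha_i=\operatorname{div}\sigma^i+\sigma^i\cdot\partial_x\log\chi$, where $\sigma^i$ is the $i$-th column of $\sigma_k$, so $\alpha$ is bounded and Lipschitz. At $x=\Phi_w(y)$,
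$$P_w\chi(x)/\chi(x)=1/j_w(y)=1-\alpha(x)\cdot w+O(\Delta+|w|^2).$$
The first two claims follow, using the symmetry of $w$. With $r=\rho/\chi$, a change of variables gives $\cH(P_w\rho)=\one_{|w|\le c_0}\int\chi\,\phi(r,j_w)$. By \eqref{phi},
$$\phi(r,j_w)\le\phi(r,1)+\partial_a\phi(r,1)\,\alpha\cdot w+Cr(\Delta+|w|^2).$$
Taking expectations proves the third claim. The proof for $P'_w$ is the case $b=0$.

(ii) The first inequality is proved in Appendix B. For the second, put $\rho'=(\Gamma_k)_\#\rho$, $\chi'=(\Gamma_k)_\#\chi$ and $\delta=C\Delta/s_k$. Under the measure $\chi$, the ratio $(\rho'/\chi')\circ\Gamma_k$ is the conditional expectation of $\rho/\chi$ given $\Gamma_k$. Jensen's inequality gives $\int\phi(\rho',\chi')\le\cH(\rho)$, where $\phi(0,0)=0$. It remains to integrate
$$\phi(\rho',\chi)\le\phi(\rho',(1+\delta)\chi)+\delta\rho'\le\phi(\rho',\chi')+\delta\rho',$$
which follows from \eqref{phi}.
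\end{proof}

\begin{proof}[Proof of Lemma \ref{leb}]
By Lemma \ref{kernel}(i), $\int\chi\,\E|p_{k+1}(F_k)|^2\le\int\chi|p_{k+1}|^2+C\Delta$. In view of \eqref{bern}, it suffices to show that $\int\chi(|p_k|^2-|\pi_k|^2)\le C\Delta/s_k$.

The inner minimum in \eqref{DP} differs from $\psi_k$ by at most $C\Delta$. Also, $\psi_k\le\E f(t_{k+1},F_k)\le f_k+C\Delta$ by Assumption \ref{A2}(i). Hence $|v_k-\psi_k|_0\le C\Delta$. If $g$ is smooth, $C$-Lipschitz and $K$-semiconcave, then $|\operatorname{tr}\partial_{xx}g|\le4nK-\operatorname{tr}\partial_{xx}g$. An integration by parts gives $\int|\operatorname{div}(\chi\partial_xg)|\le C(1+K)$. Apply this to mollifications of $v_k+\psi_k$, integrate by parts, and pass to the limit. Since $p_k=\partial_xv_k$ and $\pi_k=\partial_x\psi_k$ almost everywhere, we obtain
\[\int\chi(|p_k|^2-|\pi_k|^2)=\int\chi\,\partial_x(v_k-\psi_k)\cdot\partial_x(v_k+\psi_k)\le C\Delta/s_k.\qedhere\]
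\end{proof}

Let $\rho_0\ge0$ be bounded and compactly supported, with $\int\rho_0\le1$. Define
$$\mu_k=(\Gamma_k)_\#(\one_{\mathcal O_k}\rho_k),\qquad\nu_k=\E P_{w_k'}\mu_k,\qquad
\rho_{k+1}=\begin{cases}\E P_{w_k}\mu_k,&\theta=0,\\ \E P'_{w_k''}\nu_k,&\theta=1.\end{cases}$$
For the chain started from $\rho_0$, the function $\mu_k$ is the density of $Y_k$ on the event that $k<\tau$ and no earlier increment has been cut off. For a positive random variable $g$, write $\Ent(g)=\E[g\log g]-\E g\log\E g$. Set
$$I_k'=\int\Ent\big(P_{w_k'}\mu_k(x)+\chi(x)\big)dx,\qquad I_k=\int\Ent\big(P_{w_k}\mu_k(x)+\chi(x)\big)dx.$$

\begin{proposition}\label{info}
Let $\cI=\Lambda+\cH(\rho_0)$. Then $\sum_kI_k'\le C\cI$. If $\theta=0$, then also $\sum_kI_k\le C\cI$.
\end{proposition}

\begin{proof}
We have $I_k'=\E\cH(P_{w_k'}\mu_k)-\cH(\nu_k)$. If $\theta=1$, Lemma \ref{kernel} and the monotonicity and convexity of $\cH$ give
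$$I_k'\le\cH(\rho_k)-\cH(\rho_{k+1})+C\Delta/s_k.$$
If $\theta=0$, the same bound holds for $I_k=\E\cH(P_{w_k}\mu_k)-\cH(\rho_{k+1})$. Sum over $k$ and use $\cH\ge0$.

It remains to note that $I_k'\le2^{d/2}I_k$, by the argument of Holley and Stroock \cite{HS}. Indeed, $\Ent(g)=\inf_{a>0}\E[g\log(g/a)-g+a]$ with a nonnegative integrand, and the density of $w_k'$ is at most $2^{d/2}$ times that of $w_k$.
\end{proof}

We shall use these bounds through the Gibbs variational inequality
\begin{equation}\label{gibbs}
\E[g\Upsilon]\le\Ent(g)+\E g\,\log\E e^\Upsilon.
\end{equation}
Taking $\Upsilon=\lambda\cdot w'$ and optimizing over $\lambda\in\R^d$ gives
\begin{equation}\label{transport}
|\E[gw']|^2\le\Delta\,\E g\,\Ent(g).
\end{equation}

\subsection{Mean regularity of the gradient}

In this subsection $\theta=0$. Let $K_m=C/s_m$ be the semiconcavity constant in Proposition \ref{semi}. Define
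\begin{align*}
\cB_m(x,e)&=v_m(x)+p_m(x)\cdot e+K_m|e|^2-v_m(x+e),\\
\omega_m(x,r)&=\min\Big\{1,\ K_mr+r^{-1}\max_{|e|\le2r}\cB_m(x,e)\Big\}.
\end{align*}
The function $\cB_m(x,\cdot)$ is nonnegative and convex, with subgradient $p_m(x)+2K_me-p_m(x+e)$ at $e$. Therefore
\begin{equation}\label{osc}
|p_m(x+e)-p_m(x)|\le C\omega_m(x,r)\quad\text{for }|e|\le r.
\end{equation}
The second part of the next lemma says that, under uniform convexity, the chain seldom comes close to the singularities of $v_m$.

\begin{lemma}\label{mean}
For $1\le m\le N$ and $r>0$, we have $\int\omega_m(\cdot,r)\chi\le Cr/s_m$. In case {\rm(UC)},
$$\int\omega_m(\cdot,r)\rho_m\le Cr\kappa_m,\qquad\kappa_m:=\frac1{s_m}+\frac1{m\Delta}+\log(1/\Delta).$$
\end{lemma}

\begin{proof}
Let $\mathcal Z$ consist of the $2n$ vectors of length $4\sqrt n\,r$ along the coordinate axes. Its convex hull contains $B(0,4r)$. Comparing support functions, we see that the hull still contains $B(0,2r)$ if each vector is moved by at most $2r$. For $\zeta\in\mathcal Z$,
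$$\int\chi\,\big(\cB_m(\cdot,\zeta)+\cB_m(\cdot,-\zeta)\big)\le CK_m|\zeta|^2+\int v_m\big(2\chi-\chi(\cdot+\zeta)-\chi(\cdot-\zeta)\big)\le Cr^2/s_m.$$
The first claim follows from the convexity and nonnegativity of $\cB_m(x,\cdot)$.

For the second, fix $\zeta\in\mathcal Z$. We apply Lemma \ref{var} with $(\tilde v,\tilde F)=(v,F)$, $e_0=0$, and
$$a_k=\frac{e_k-\zeta}{(m-k)\Delta},\qquad k<m.$$
Then $e_k'=\zeta+(m-k-1)\Delta a_k$. In particular, $e'_{m-1}=\zeta$. For $k<m-1$, \eqref{F1} gives
$$\N{a_{k+1}-a_k}\le C\Big(|a_k|+\frac{|\zeta|}{(m-k-1)\Delta}\Big).$$
By Lemma \ref{stab}, $\|a_k\|_4^2\le C|\zeta|^2\big((m\Delta)^{-2}+((m-k)\Delta)^{-1}\big)$, and hence $\mathcal A\le Cr^2\kappa_m$. We have $\cE_0=0$ and $\cE_m=K_m|e_m|^2-\cB_m(X_m,e_m)$, where
$$e_m=F_{m-1}(Y_{m-1}+\zeta)-F_{m-1}(Y_{m-1}),\qquad\|e_m\|_2\le Cr.$$
Lemma \ref{var} thus yields
$$\E[\one_{\tau\ge m}\cB_m(X_m,e_m)]\le Cr^2\kappa_m.$$
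On $\{|w_{m-1}|\le c_0\}$ we have $|e_m-\zeta|\le2r$. On this event, $\max_{|e|\le2r}\cB_m(X_m,e)$ is therefore at most the sum of $\cB_m(X_m,e_m)$ over the $2n$ choices of $\zeta$. Integrate the initial point against $\rho_0$. Since $\rho_m$ is the density of $X_m$ on a subset of $\{\tau\ge m,\ |w_{m-1}|\le c_0\}$, the claim follows.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

Let $\theta\in\{0,1\}$ again, and integrate \eqref{reduce} against $\rho_0$. Since $|\beta_k|\le C\Delta$, paths with a cut-off increment contribute at most $C\Delta$. Hence
\begin{equation}\label{start}
\int(v_0^{1-\theta}-v_0^\theta)\rho_0\le C\Delta\Lambda+\sum_{k<N}\Big|\int\beta_k\mu_k\Big|.
\end{equation}
Put $\bar\mu_k=\mu_k+\chi$. By \eqref{QV} and Lemma \ref{leb},
\begin{equation}\label{Vsum}
\sum_{k<N}\int V_k\bar\mu_k\le C\Lambda.
\end{equation}

\emph{Step 1: conditioning at the middle of the step.} Define the $n\times d$ matrix
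$$R_k(y,z)=\E\big[p_{k+1}(z+\sigma_k(y)w'')(w'')^T\big],\qquad|R_k|\le C\sqrt\Delta.$$
With $Z=\Phi_{w'}(y)$, let $R^0=R_k(y,Z)$, $R^1=R_k(Z,Z)$ and $D_k(y)=|R^\theta-R^1|$. Conditioning on $w'$, and applying Bessel's inequality to the components of $w''$, we find
$$\beta_k(y)=\E\langle\sigma_k(Z)-\sigma_k(y),R^\theta\rangle,\qquad\E|R^\theta|^2\le hV_k(y).$$
Here $\langle\cdot,\cdot\rangle$ is the Frobenius product. Taylor's formula at $Z$ gives
$$\sigma_k(Z)-\sigma_k(y)=\partial_x\sigma_k(Z)[\sigma_k(Z)w']+O(\Delta+|w'|^2).$$
Define $G_k(z)\in\R^d$ by $G_k(z)\cdot w=\langle\partial_x\sigma_k(z)[\sigma_k(z)w],R_k(z,z)\rangle$ for all $w$. Then
\begin{equation}\label{beta}
\big|\beta_k(y)-\E[\one_{|w'|\le c_0}G_k(Z)\cdot w']\big|\le C\Delta(\Delta+V_k(y))+C\E[|w'|D_k(y)].
\end{equation}
We collect the terms involving $D_k$ in
$$\cD=\sum_{k<N}\int\E\big[(\sqrt\Delta+|w_k'|)D_k(y)\big]\bar\mu_k(y)dy,$$
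which vanishes if $\theta=1$.

\emph{Step 2: the main term.} Since $\E w'=0$, inequality \eqref{transport} gives
\begin{align*}
\Big|\int\E[\one_{|w'|\le c_0}G_k(Z)\cdot w']\mu_k(y)dy\Big|
&=\Big|\int G_k\cdot\E\big[(P_{w'}\mu_k+\chi)w'\big]\Big|\\
&\le(\Delta I_k')^{1/2}\Big(\int|G_k|^2(\nu_k+\chi)\Big)^{1/2}.
\end{align*}
By Lemma \ref{kernel}(i), $\nu_k+\chi\le2\E P_{w'}\bar\mu_k$. As $D_k\le C\sqrt\Delta$, it follows that
$$\int|G_k|^2(\nu_k+\chi)\le C\int\E|R^1|^2\bar\mu_k\le C\int\big(\Delta V_k+\sqrt\Delta\,\E D_k\big)\bar\mu_k.$$
Sum over $k$ with the Cauchy--Schwarz inequality. Using \eqref{start}--\eqref{beta} and Proposition \ref{info}, we obtain
\begin{equation}\label{master}
\int(v_0^{1-\theta}-v_0^\theta)\rho_0\le C(\Delta\Lambda+\cD)+C(\Delta\cI)^{1/2}(\Delta\Lambda+\cD)^{1/2}.
\end{equation}
For $\theta=1$ this yields
\begin{equation}\label{side1}
\int(v_0^0-v_0^1)\rho_0\le C\Delta\sqrt{\Lambda\cI}.
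\end{equation}

\emph{Step 3: the term $\cD$ for $\theta=0$.} Let $\Xi=1+(|w'|^2+|w''|^2)/\Delta$. Its law does not depend on $\Delta$, and $\E[\Xi^2e^{\Xi/2}]<\infty$. We have $|F^1(y)-F^0(y)|\le C_1\Delta\Xi$ for a constant $C_1$. By \eqref{osc},
$$\E\big[(\sqrt\Delta+|w'|)D_k(y)\big]\le C\Delta\,\E\big[\Xi\,\omega_{k+1}(F^0(y),C_1\Delta\Xi)\big].$$
Put $g_x=P_{w_k}\mu_k(x)+\chi(x)$ and $\Upsilon_x=\frac12\Xi\,\omega_{k+1}(x,C_1\Delta\Xi)$. Since $P_{w_k}\bar\mu_k(x)\le Cg_x$, the $k$-th term of $\cD$ is at most
$$C\Delta^2+C\Delta\int\E[g_x\Upsilon_x]dx,$$
where the first term accounts for $|w_k|>c_0$. Now $\E g_x=\rho_{k+1}(x)+\chi(x)$. Also, $\log\E e^{\Upsilon_x}\le\E[\Upsilon_xe^{\Xi/2}]$, because $0\le\Upsilon_x\le\Xi/2$. Thus \eqref{gibbs} and Fubini's theorem give
$$\int\E[g_x\Upsilon_x]dx\le I_k+C\Delta\Omega_{k+1},\qquad\Omega_m:=\sup_{r>0}\frac1r\int\omega_m(\cdot,r)(\rho_m+\chi).$$
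By Proposition \ref{info}, $\cD\le C\Delta(\cI+\Delta\sum_m\Omega_m)$. Inserting this into \eqref{master}, we get
\begin{equation}\label{side0}
\int(v_0^1-v_0^0)\rho_0\le C\Delta\Big(\cI+\Delta\sum_{m=1}^N\Omega_m\Big).
\end{equation}

\emph{Step 4: the choice of $\rho_0$.} First let $\rho_0$ be the uniform probability density on $B(x_0,\Delta)$. Then $\cI\le C\log(1/\Delta)$, and $\int v_0^\theta\rho_0=v_0^\theta(x_0)+O(\Delta)$ for both values of $\theta$. In case (SC), \eqref{side1} is the asserted pointwise bound. In case (UC), Lemma \ref{mean} gives
$$\Delta\sum_m\Omega_m\le C\Delta\sum_m\kappa_m\le C\log(1/\Delta).$$
Hence \eqref{side1} and \eqref{side0} prove the two-sided bound.

Finally, in case (SC), take $\rho_0=\one_A/|B(x_0,1)|$ for a Borel set $A\subset B(x_0,1)$. Then $\rho_0\le C\chi$ and $\cI\le C$. Lemma \ref{kernel} gives $\rho_m\le C\chi$ for all $m$, so $\Omega_m\le C$ by Lemma \ref{mean}. The right sides of \eqref{side1} and \eqref{side0} are therefore at most $C\Delta$. Choosing $A$ according to the sign of $v_0^0-v_0^1$ proves the $L^1$ bound. \qed

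\section{Conclusion}

Under Assumption \ref{A2} with a locally uniformly convex Hamiltonian, the scheme of \cite{Huang} has the sharp uniform rate $\Delta\log(1/\Delta)$ at grid times, however degenerate the diffusion is. In case (SC), the sharp local $L^p$ rate is $\Delta^{1/2+1/(2p)}$. Under the original Assumption \ref{A1} alone, the sharp uniform rate is $\sqrt\Delta$.

Two questions remain open. We do not know whether the factor $\sqrt{\log(1/\Delta)}$ in Theorem \ref{second} is necessary. Nor do we know whether that theorem holds for Hamiltonians that are not differentiable in $p$. For such Hamiltonians the optimal feedback can collapse sets of positive measure, and Lemma \ref{kernel}(ii) fails.

\appendix

\section{Proof of Proposition \ref{half}}

Let $\varepsilon=\sqrt\Delta$ in general, and $\varepsilon=\Delta$ under Assumption \ref{A2}. A strategy for $u^{\Delta/2}$ consists of controls $q_k',q_k''$, chosen at the times $t_k$ and $t_k+h$, and a stopping index $\hat\tau\in\{0,\frac12,1,\dots,N\}$. Denote its states by $\hat X_k,\hat X_{k+1/2}$. Let $(q,\tau)$ be a strategy for $v^1$ with states $X_k$, and let $X_0=\hat X_0$. All controls are defined up to the horizon and bounded by $\bar q$.

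\emph{Comparison of the states.} Put $x=\hat X_k$, $y'=x-hq_k'$, $y''=\hat X_{k+1/2}-hq_k''$ and $z=\Phi_{w'}(x)$. Then $\hat X_{k+1}=F_k^1(x)-h(q_k'+q_k'')+r_k$, where
$$r_k=h\big[b_k(y')+b(t_k+h,y'')-2b_k(x)\big]+\big[\sigma_k(y')-\sigma_k(x)\big]w'+\big[\sigma(t_k+h,y'')-\sigma_k(z)\big]w''.$$
We have $|y'-x|\le C\Delta$, $|y''-z|\le C\Delta(1+|w'|)$ and $|\E_kb_k(z)-b_k(x)|\le C\varepsilon$. The last two terms of $r_k$ are centered. Hence $\N{r_k}\le C\varepsilon$. By \eqref{F1}, also $X_{k+1}=F_k^1(X_k)-\Delta q_k+\tilde r_k$ with $\N{\tilde r_k}\le C\Delta$.

Suppose that $S_k=\sum_{j<k}(\Delta q_j-hq_j'-hq_j'')$ satisfies $|S_k|\le C\Delta$ for all $k$. Lemma \ref{stab}, applied to $X_k-\hat X_k+S_k$, then gives
\begin{equation}\label{couple}
\E\max_{k\le N}|X_k-\hat X_k|\le C\varepsilon.
\end{equation}

\emph{The cost of a delay.} Let $j\in\{0,\frac12,\dots,N-\frac12\}$ and $t_j=t_0+j\Delta$. Let $g$ be either $f$ or $L(\cdot,\cdot,q)$, where $|q|\le\bar q$ and $q$ is known at time $t_j$. The increment $\hat X_{j+1/2}-\hat X_j$ has conditional mean and second moment of order $\Delta$. Hence
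\begin{equation}\label{delay}
\E_j\,g(t_j+h,\hat X_{j+1/2})\le g(t_j,\hat X_j)+C\varepsilon.
\end{equation}
For $\varepsilon=\sqrt\Delta$ this uses $[g]_1\le C$. For $\varepsilon=\Delta$ it uses semiconcavity in $x$ and Lipschitz continuity in $t$.

\emph{Comparison of the values.} Given an optimal $(q,\tau)$, take $q_k'=q_k''=q_k$ and $\hat\tau=\tau$. Then $S_k=0$, and \eqref{couple} and \eqref{delay} give $u^{\Delta/2}(t_0,\cdot)\le v_0^1+C\varepsilon$.

Conversely, given an optimal $(q',q'',\hat\tau)$, take $\tau=\lceil\hat\tau\rceil$ and $q_k=(q''_{k-1}+q_k')/2$, with $q''_{-1}=0$. This strategy is adapted, and $S_k=-hq''_{k-1}$. By \eqref{couple} and the convexity of $L$,
$$v_0^1(X_0)\le\E\Big[\sum_{0\le k<\hat\tau}hL_k(\hat X_k,q_k')+\sum_{k\ge1,\ k-\frac12<\hat\tau}hL_k(\hat X_k,q''_{k-1})+f_\tau(\hat X_\tau)\Big]+C\varepsilon.$$
Here we changed the range of the second sum by at most two terms, each of size $O(\Delta)$. Apply \eqref{delay} with $j=k-\frac12$ to each term of that sum. Apply it also to $f_\tau\le f(t_\tau,\cdot)$ on each event $\{\hat\tau=k-\frac12\}$. All the events involved are known at time $t_k-h$. The right side is therefore at most $u^{\Delta/2}(t_0,X_0)+C\varepsilon$. \qed

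\section{Proof of the volume bound in Lemma \ref{kernel}(ii)}

We omit the time variable. Since $|\Gamma(x)-x|\le\bar q\Delta$ and $\log\chi$ is Lipschitz, it suffices to prove
\begin{equation}\label{vol}
\int g(\Gamma(x))dx\le(1+C\Delta/s_k)\int g\qquad\text{for all }0\le g\in\mathcal C_c(\R^n).
\end{equation}
Recall that $\psi$ is bounded, $C$-Lipschitz and $(C/s_k)$-semiconcave. Let $q$ be any minimizer in \eqref{DP} at $x$, let $y=x-\Delta q$, and let $\pi$ be a supergradient of $\psi$ at $y$. The argument for \eqref{foc} gives $\pi\in\partial_qL(x,q)$, that is,
\begin{equation}\label{char}
x=y+\Delta\,\partial_pH(x,\pi).
\end{equation}

Suppose first that $\psi$ is smooth. For small $\Delta$, equation \eqref{char} with $\pi=\partial_x\psi(y)$ has a unique solution $x=\Theta(y)$, by the contraction principle. The map $\Theta$ is $\mathcal C^1$, and
$$(I-\Delta\,\partial_x\partial_pH)\,\partial\Theta=I+\Delta AB,\qquad A=\partial_{pp}H(x,\pi),\quad B=\partial_{xx}\psi(y).$$
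Let $O$ be the closed set of those $y$ that are optimal for $\Theta(y)$. For $y\in O$ and $\zeta\in\R^n$, compare $q$ with $q_\delta=\partial_pH(x,\pi+\delta\zeta)$. As $\delta\to0$, Legendre duality gives
$$L(x,q_\delta)-L(x,q)-\pi\cdot(q_\delta-q)=\tfrac12\delta^2\zeta\cdot A\zeta+o(\delta^2),\qquad q_\delta-q=\delta A\zeta+o(\delta).$$
Minimality therefore implies $A+\Delta ABA\ge0$. The symmetric matrix $I+\Delta A^{1/2}BA^{1/2}$ is thus nonnegative on the range of $A$, and it is the identity on the kernel of $A$. By semiconcavity, its eigenvalues lie in $[0,1+C\Delta/s_k]$. Its determinant equals $\det(I+\Delta AB)$. Since $\Delta\le s_k\le C$, we obtain $|\det\partial\Theta|\le1+C\Delta/s_k$ on $O$. For every Borel set $E$, we have $\Gamma^{-1}(E)\subset\Theta(E\cap O)$. The area formula now gives \eqref{vol}.

For general $\psi$, the minimizer is unique for almost every $x$. Indeed, the minimum value is Lipschitz in $x$. At a point where it is differentiable, its gradient equals $\pi-\Delta\,\partial_xH(x,\pi)$, by \eqref{Lx}. For small $\Delta$, this determines $\pi$ within the ball containing all supergradients of $\psi$, and then \eqref{char} determines $y$.

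Mollifications of $\psi$ converge uniformly and have the same Lipschitz and semiconcavity bounds. Their minimizers $y$ therefore converge to $\Gamma(x)$ for almost every $x$. Fatou's lemma proves \eqref{vol}. \qed

\end{document}
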